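# The Price of a Small Execution Harness: Worst-Case Intrusiveness of Petri-Net Supervisors for Concurrent Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a Petri-net supervisor must be in order not to hinder a large language model (LLM) agent that proposes again after each refusal. Gu and Zhu showed that one monitor place implements the least-intrusive supervisor of two concurrent actions. We consider $n$ concurrent controllable actions and $m\ge1$ control places, with self-loops allowed. We bound the factor by which the best such supervisor exceeds the minimum expected number of inference calls, in the worst case over stationary proposers. A total order always achieves the factor $n$. We show that $2^{O(n/\log n)}$ places give no asymptotic improvement, and that for every fixed $c<1$, even $2^{cn}$ places improve it only by a constant factor. In between, the factor descends an infinite staircase. For each fixed $s\ge2$, it equals $(1-1/s+o(1))n$ when $n\log^{(s)}n/\log n\ll\log m\ll n\log^{(s-1)}n/\log n$, where $\log^{(s)}$ is the $s$-fold logarithm. The lower bounds use proposers obtained by the probabilistic method, and hold for any representation of state-feedback supervisors of comparable description length.

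## I. Introduction

An LLM agent acts by proposing tool calls to an execution harness, which admits or refuses them. A refused agent tries again, and every attempt costs an inference call. Consider an agent that must run several checks before a release, in any order. The harness can leave the order free, at the risk of entering a state where the agent rarely proposes anything useful. It can also impose an order, and must then wait for one particular proposal at every step.

Gu and Zhu [1] model this situation by a *replanning closed loop* and characterize its least-intrusive supervisor by a threshold rule. The rule is a table indexed by the markings of the net. For a fork of two actions, they prove that the table reduces to at most one monitor place, which fixes the order [1, Cor. 1]. A fork of $n$ actions has $2^n$ markings, so a similar reduction would be valuable there, even an approximate one.

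We determine how far such a reduction can go in the worst case. Let $\rho(n,m)$ be the worst ratio, over stationary proposers, between the expected number of calls under the best supervisor with $m$ control places and under the least-intrusive supervisor. Write $\lambda_s=n\log^{(s)}n/\log n$, so that $\lambda_1=n$. We obtain the following values as $n\to\infty$.

| Number $m\ge1$ of control places | $\rho(n,m)$ |
|---|---|
| $\log m=O(n/\log n)$ | $(1-o(1))\,n$ |
| $\lambda_s\ll\log m\ll\lambda_{s-1}$, for fixed $s\ge2$ | $(1-1/s+o(1))\,n$ |
| $\log m\sim cn$, for fixed $0<c<1$ | $\Theta(n)$ |
| $\log m\ge n$ | $1$ |

The paper makes three contributions.

First, we treat the two extremes. A total order, enforced by $n-1$ monitor places, is always within a factor $n$ of the optimum. Exact optimality can require $2^{n-3}$ control places. If refusals are counted instead of calls, fewer places guarantee no finite factor.

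Second, and mainly, we prove the **lower bounds** in the table. A supervisor can remain small by keeping the agent on few markings. Since a marking forgets the order of the firings, the supervisor can even admit many actions at once and later steer the runs back together. We construct a proposer under which every supervisor that saves enough calls must spread its runs over very many markings.

Third, we prove **matching upper bounds** on every step of the staircase. They use control places with self-loops and hold for every stationary proposer.

Section II discusses earlier work, and Section III recalls the model. Section IV treats total orders and exact implementation. Sections V and VI prove the lower and upper bounds. Section VII works through three release checks, and Section VIII concludes.

## II. Related Work

**Small supervisors and policies.** Monitor places enforce linear constraints [2], and places with self-loops enforce a larger class of constraints [3]. Minimizing the number of places or inequalities of a maximally permissive supervisor is studied in [4], [5]. It is also known that self-loops can be necessary [4]. In those problems, the legal behavior is prescribed. Jeroslow's parity argument [6] gives exponential bounds for prescribed subsets of the cube, and we use it in Proposition 2. In our main theorems, the supervisor may choose any behavior, and only its cost is constrained.

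Under complexity assumptions, optimal policies of succinct Markov decision processes can require superpolynomial size [7]. Related bounds hold for approximately optimal policies under partial observation [8]. Our bounds are unconditional and give the leading constant of the approximation ratio, but our proposers are not succinct. The choice between waiting for one successor and accepting several also appears in anypath routing [9]. For the replanning closed loop, the only earlier bound on the number of places that we know is [1, Cor. 1].

**Probabilistic tools.** Lemma 3 is a condenser for a source with two blocks. Condensers for block sources are developed in [10], [11], and their limits under adversarial blocks in [12]. The two-block existence result of [11] is the closest to our lemma, whose short proof we include. Lemma 4 is a counting argument in the tradition of Shannon [13]. Section VI uses Doob's conditioning of a Markov chain and the level-set decomposition of slice sampling [14].

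## III. Preliminaries

Logarithms are to base 2, $H$ is Shannon entropy, and $[n]=\{1,\dots,n\}$. We write $f\ll g$ for $f=o(g)$ and $A+i$ for $A\cup\{i\}$.

The *$n$-fork* has $n$ controllable transitions, called *actions* and numbered $1,\dots,n$. Each has its own input place, which initially holds one mark, and its own output place. We identify a marking with the set $A\subseteq[n]$ of fired actions, and call the other actions *pending*. A run starts at $\emptyset$ and ends at $[n]$. There are no forbidden markings or environment moves. For $n=2$, a run is one pass through the fork of [1].

A *proposer* assigns a probability $\pi_i(A)>0$ to each pending action, with total at most one. The remaining probability belongs to proposals that are always refused. The proposer is stationary, meaning that it draws from the same distribution after a refusal. Put $\pi(\gamma\mid A)=\sum_{i\in\gamma}\pi_i(A)$.

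A *supervisor* $S$ assigns to each marking a *pattern* $\gamma_S(A)$ of admitted pending actions. Under pattern $\gamma$, a visit to $A$ takes $1/\pi(\gamma\mid A)$ calls on average. It ends by firing $i\in\gamma$ with probability $\pi_i(A)/\pi(\gamma\mid A)$. Let $J_S$ be the expected number of calls of a run, with $J_S=\infty$ if an empty pattern can be reached before $[n]$. The expected number of refusals is $J_S-n$.

Let $J(A)$ be the minimum expected number of calls from $A$, and put $J_{\min}=J(\emptyset)$. By [1, Thm. 2], the patterns $\{i\notin A: J(A+i)\le J(A)\}$ attain $J$ from every marking. Moreover, at the markings it reaches, every optimal supervisor admits $i$ if $J(A+i)<J(A)$ and refuses $i$ if $J(A+i)>J(A)$.

Define the *length* and the *weight* of a pending action by
$$\ell_i(A)=\max\{0,J(A)-J(A+i)\},\qquad w_i(A)=\pi_i(A)\,\ell_i(A).$$
For the optimal pattern $\gamma$, we have $\pi(\gamma\mid A)J(A)=1+\sum_{i\in\gamma}\pi_i(A)J(A+i)$. Equivalently,
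$$\sum_{i\notin A}w_i(A)=1\qquad(A\ne[n]).\tag{1}$$

## IV. Control Places on a Fork

This section defines the ratio $\rho$ and bounds what $m$ places can express. It then treats total orders and exact implementation.

### A. The worst-case ratio

A *control place* $p$ has an arbitrary initial marking $M_0(p)$ and arbitrary arc weights $\mathrm{Pre}(p,i),\mathrm{Post}(p,i)\in\mathbb N$. It permits $i$ at $A$ if
$$M_0(p)+\sum_{j\in A}\big(\mathrm{Post}(p,j)-\mathrm{Pre}(p,j)\big)\ge\mathrm{Pre}(p,i).\tag{2}$$
A *monitor place* is a control place without self-loops.

**Definition 1.** Let $\mathcal C_m$ be the family of supervisors that admit exactly the pending actions permitted by every place in some set of at most $m$ control places. The *worst-case ratio* is
$$\rho(n,m)=\sup_\pi\ \min_{S\in\mathcal C_m}\frac{J_S}{J_{\min}}.$$

Thus the places are chosen with full knowledge of the proposer.

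**Lemma 1.** *(i) A supervisor that reaches $k$ markings has the same closed loop as a member of $\mathcal C_k$. (ii) $|\mathcal C_m|\le2^{4n^2m}$.*

*Proof.* (i) For each reachable $A$, add a place with $|A|$ initial marks. Set $(\mathrm{Pre},\mathrm{Post})$ to $(1,0)$ for the actions in $A$, to $(0,1)$ for those admitted at $A$, and to $(1,2)$ for the others. At a marking $A'$, the place holds $|A\triangle A'|$ marks. It therefore disables the refused actions at $A$ and nothing elsewhere.

(ii) Condition (2) is a linear threshold function of $2n$ bits, namely the indicator vectors of $A$ and $\{i\}$. There are at most $2^{k^2}$ threshold functions of $k\ge2$ bits [15]. A member of $\mathcal C_m$ is determined by $m$ such functions, some possibly constant. ∎

### B. Total orders

The next lemma expresses the cost of a supervisor through lengths and weights.

**Lemma 2.** *Suppose that, at each reachable $A\neq[n]$, the pattern of $S$ is a nonempty set of actions of positive length. Then the lengths along each run sum to $J_{\min}$, and*
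$$J_S=\mathbb E\sum_{A\to A+i}\frac{\ell_i(A)}{\sum_{j\in\gamma_S(A)}w_j(A)},\tag{3}$$
*where the outer sum is over the steps of the run.*

*Proof.* The lengths telescope. Given a visit to $A$ with pattern $\gamma$, the expected length of the next step is $\sum_{j\in\gamma}w_j(A)/\pi(\gamma\mid A)$. The corresponding term of (3) thus has expectation $1/\pi(\gamma\mid A)$. ∎

**Proposition 1.** *For every proposer, some total order has cost at most $nJ_{\min}$. It is enforced by $n-1$ monitor places, or by one control place.*

*Proof.* By (1), each $A\ne[n]$ has an action of weight at least $1/n$. Admit only this action and apply (3). An initially empty monitor place between each two consecutive actions enforces the resulting order. So does one initially empty place with $(\mathrm{Pre},\mathrm{Post})=(k-1,k)$ for the $k$th action. ∎

### C. Exact implementation

Lemma 1 gives $\rho(n,2^n)=1$. This number of places is necessary up to a factor of eight.

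**Proposition 2.** *Let $n\ge3$ and $K\ge1$. For some proposer, every $S\in\mathcal C_m$ with $m<2^{n-3}$ causes more than $K$ times the minimum expected number of refusals.*

*Proof.* Let $\alpha=n-1$. Call $A+\alpha$ a trap if $A\subseteq[n-2]$ and $|A|$ is odd. Let $\xi>0$ be small. At a trap, each pending action has probability $\xi^2$. Elsewhere, each action leading to a trap has probability $\xi$, and the other pending actions share the rest equally. Such other actions exist, because no trap contains $n$.

The supervisor $S^\circ$ that refuses exactly the actions leading to traps causes $O(\xi)$ expected refusals, for fixed $n$. Suppose that $S$ differs from $S^\circ$ at some $A\subseteq[n-2]$, and choose $A$ minimal. Then $S$ reaches $A$ with probability at least $n^{-n}$. If $S$ refuses an action that $S^\circ$ admits there, its first proposal at $A$ is refused with probability at least $1/(2n)$. Otherwise, $S$ enters a trap from $A$ with probability at least $\xi$, and then causes at least $1/(n\xi^2)-1$ expected refusals. In both cases, the expected refusals stay bounded away from zero as $\xi\to0$.

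Hence, for small $\xi$, a supervisor within the factor $K$ refuses $\alpha$ at $A\subseteq[n-2]$ exactly when $|A|$ is odd. We finish as in [6]. By (2), the sets $A$ at which one place disables $\alpha$ are the vertices of a cube that lie in a half-space. These vertices induce a connected subgraph, since from each one we can walk to a fixed minimizer of the linear function without increasing it. A connected set of odd vertices has at most one element. Thus $2^{n-3}$ places are needed. ∎

For refusals, there is therefore no approximation guarantee below $2^{n-3}$ places. From now on, we count calls.

## V. Lower Bounds

In this section, we construct a proposer that follows a script with many free choices. After groups of choices, it writes a hash value into the marking by insisting on particular actions. We show that a supervisor that leaves enough choices to the agent makes these values unpredictable. We then place traps that a small supervisor cannot avoid on many markings at once. Throughout, $s\ge2$ is fixed and $n$ is sufficiently large.

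### A. The proposer

Let $G=\lceil\sqrt n\rceil$. The construction has positive integer parameters $D$, $r_1\le\dots\le r_s$ and $W_1,\dots,W_{s-1}$, with $R:=\sum_ir_i\le\sqrt n$ and $W_i\le2^n$.

A *cell of base $b$* is a set of $2b$ actions. To *write* a digit $x\in[b]$ is to fire the $x$th pending action of the cell. This can be done at least $b$ times. If a cell is written exactly once between two markings, these markings determine the digit.

We partition the actions into a *pool* of at least $D+RG$ actions, $R$ pairs of *checksum cells* of base $G$, $G$ *test pairs*, and $s-1$ *registers*. The *core* of a marking is its restriction to the pool and the checksum cells. For each $i<s$, a function $h_i$ maps cores to $[W_i]$.

The script *designates* actions in $G$ stages. Stage $k$ consists of segments $s,s-1,\dots,1$, in this order, followed by a test.

1. Segment $i$ contains $r_i$ *choices*. At a choice, the first $D$ pending actions of the pool are designated, and one of them fires.
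2. After the $u$th choice of the stage, the sum modulo $n$ of all fired pool actions is written in the $u$th pair of checksum cells. Two digits suffice, since $G^2\ge n$.
3. At the end of segment $i<s$, the value of $h_i$ on the current core is written in register $i$. We call this value the *record* $Y_{k,i}$.
4. At the test, both actions of the $k$th test pair are designated. Once one has fired, the other is designated.

After the last stage, the remaining actions are designated one at a time in increasing order. The registers are specified in Section V-D. In each case, a record takes a fixed number of steps to write, and each step designates one action determined by the current marking. Since $|A|$ determines the position in the script, the designated actions depend on $A$ alone.

For each marking $A$ at which a test can begin, we select one action $\chi(A)$ of the test pair and call $A+\chi(A)$ a *trap*. At traps, we cancel the designation. No action is designated at markings outside the script.

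The proposer gives probability $r_i/(Dn)$ to each designated action of a choice in segment $i$. It gives probability $1/4$ to every other designated action, and $n^{-5}$ to every pending action that is not designated.

Consider the supervisor that admits exactly the designated actions not leading to traps. It spends $n$ expected calls on the choices of each segment and four on each other step. Hence
$$J_{\min}\le(sG+4)\,n.\tag{4}$$

**Definition 2.** The *ideal run* of a supervisor $S$ follows the script and avoids the traps. At a choice, it picks uniformly among the designated actions that $S$ admits. Their number is the *width* of the choice. If there are none, it picks the first designated action, and the width is taken to be 1.

For the ideal run, let $F_k$ be the sequence of choices before stage $k$, and let $T_k$ be the marking at which the $k$th test begins. Define the *ideal cost*
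$$\Gamma=\sum_{k=1}^G\ \sum_{i=1}^s\ \sum_{\text{choices of segment }i\text{ in stage }k}\frac{Dn}{r_i\cdot\text{width}}.\tag{5}$$
Both orders of a test pair lead to the same marking. The joint law of the choices, widths, records and markings $T_k$ is therefore independent of $\chi$.

### B. Entropy of the records

Let $E_{k,i}(a)$ be the event that, in stage $k$ of the ideal run, the product of the widths before segment $i$ is at least $2^{2a}$ and the product of the widths in segment $i$ is at least $n^2$. The first condition supplies entropy. The second keeps the supervisor from using segment $i$ to steer the record.

**Lemma 3.** *The functions $h_i$ can be chosen so that, for every supervisor, every stage $k$, every $i<s$ and every $a$ with $\log n\le a\le\log W_i-2r_i\log n$,*
$$H(Y_{k,i}\mid F_k)\ge a\big(\Pr[E_{k,i}(a)]-2/n\big).\tag{6}$$

*Proof.* Fix $i$ and the core at the start of a stage. Let $y$ be the string of choices of this stage before segment $i$, and let $z\in[D]^{r_i}$ be the string of choices in segment $i$. These strings determine the core at the end of segment $i$, regardless of the records.

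Conversely, this core determines $(y,z)$. Each checksum cell has been written at most once since the start of the stage, so we can recover the successive sums. Their differences give the chosen actions in order. Thus, for a uniformly random function $h_i$, the resulting values $h_i(y,z)$ are independent and uniform.

For $V\subseteq[W_i]$, call $y$ *loaded* if $h_i(y,z)\in V$ for at least $n$ strings $z$. We claim that, for some $h_i$, there are fewer than $|V|$ loaded strings for every starting core and every nonempty $V$ with $|V|\le W_in^{-2r_i}$. A violation with $|V|=v$ is specified by the starting core, the set $V$, $v$ strings $y$, and $n$ strings $z$ for each of them. Its probability is at most
$$2^n\cdot W_i^{\,v}\cdot n^{Rv}\cdot n^{r_inv}\cdot n^{-2r_inv}\le(8/n)^{nv}.$$
The sum over $v\ge1$ is less than one, which proves the claim. Fix such an $h_i$.

Now condition on $F_k$. Let $V$ be the set of values that $Y_{k,i}$ takes with probability above $2^{-a}$. Then $|V|\le2^a\le W_in^{-2r_i}$. On $E_{k,i}(a)$, the realized $y$ has probability at most $2^{-2a}$, and the realized $z$ has probability at most $n^{-2}$ given $y$. Treating loaded and other strings separately, we obtain
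$$\Pr[E_{k,i}(a),\ Y_{k,i}\in V]\le2^a\,2^{-2a}+n\cdot n^{-2}\le2/n.$$
The entropy of $Y_{k,i}$ is at least $a\Pr[Y_{k,i}\notin V]$. Averaging over $F_k$ gives (6). ∎

### C. Placing the traps

Fix the functions of Lemma 3. We next choose the traps against a whole family of supervisors.

**Lemma 4.** *Let $\mathcal C$ be a family of at most $2^B$ supervisors, with $B\ge1$. There is a choice of $\chi$ such that every $S\in\mathcal C$ with $J_S<nJ_{\min}$ satisfies*
$$J_S\ge(1-1/n)\,\mathbb E\Gamma\qquad\text{and}\qquad H(T_k)\le\log(64nB)\ \text{ for all }k.\tag{7}$$

*Proof.* We first compare the real run with the ideal one. Say that $S$ *fails* at a nonterminal marking $A$ of the ideal run if it admits no designated action there, or if a test begins at $A$ and $S$ admits $\chi(A)$.

The pending actions that are not designated have total probability at most $n^{-4}$. A failure of the first kind thus costs at least $n^4$ expected calls, and so does a visit to a trap. A failure of the second kind leads to a trap with probability at least $1/3$. The expected remaining cost at any failure is therefore at least $n^4/3$.

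Each designated action has probability at least $n^{-2}$. Hence, at a marking without failure, each real transition probability is at least the ideal one divided by $1+n^{-2}$. Likewise, the real expected cost of a choice is at least its term in (5) divided by $1+n^{-2}$. We sum over the prefixes of the ideal run up to its first failure. Since $(1+n^{-2})^{-n}\ge1-1/n$ and $\Gamma\le sGDn\le n^4/3$, we get
$$J_S\ge\Big(1-\frac1n\Big)\,\mathbb E\Big[\Gamma\,\mathbf 1_{\text{no failure}}+\frac{n^4}3\,\mathbf 1_{\text{failure}}\Big]\ge\Big(1-\frac1n\Big)\mathbb E\Gamma.$$
By (4), this also gives $J_S\ge nJ_{\min}$ whenever a failure has probability at least $1/(4n)$.

Now choose the values $\chi(A)$ independently and uniformly, and put $\theta=1/(16nB)$. Fix $S\in\mathcal C$ and $k$ with $H(T_k)>\log(64nB)$. This condition does not depend on $\chi$. Call $A$ *light* if $\Pr[T_k=A]\le\theta$, and let $q$ be the probability that $T_k$ is light. Then
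$$H(T_k)\le1+\log(1/\theta)+qn,$$
so $q>1/n$.

At each possible value $A$ of $T_k$, at most one value of $\chi(A)$ avoids a failure. Consider the sum, over light $A$, of $\Pr[T_k=A]\,\mathbf 1[S\text{ fails at }A]$. Its terms are independent and lie in $[0,\theta]$, and its mean $\mu$ is at least $1/(2n)$. By Chernoff's bound, the sum is below $1/(4n)$ with probability at most $e^{-\mu/(8\theta)}\le e^{-B}$.

We use one such $k$ for each $S$ that violates the entropy bound. Since $2^Be^{-B}<1$, a single $\chi$ makes all these supervisors fail with probability at least $1/(4n)$. ∎

### D. The two lower bounds

It remains to choose the parameters. The marking has only $n$ bits, so in the first theorem the registers are reused. Their records stay readable only for a limited number of stages, and this limit produces the iterated logarithms.

**Theorem 1.** *For every integer $s\ge2$ and every $\varepsilon\in(0,1)$, there is $c>0$ such that the following holds for large $n$. Let $\mathcal C$ be a family of at most $2^B$ supervisors of the $n$-fork, where $0\le\log B\le c\lambda_{s-1}$. Then there is a proposer, with all $\pi_i(A)\ge n^{-5}$, for which every $S\in\mathcal C$ satisfies*
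$$J_S\ge(1-1/s-\varepsilon)\,nJ_{\min}.$$

*Proof.* Let $\delta=\varepsilon/4$, $\eta=\delta/(12s)$ and $c=\delta^2\eta/(8s)$. Put $v_1=1$ and $v_i=\log^{(s+1-i)}n$ for $2\le i\le s$. Thus $v_s=\log n$ and $\lambda_{s-1}=nv_2/\log n$. Set
$$D=\lceil(1-\delta)n\rceil,\qquad r_i=\Big\lceil\frac{\eta v_i\sqrt n}{\log n}\Big\rceil,$$
and, for $i<s$,
$$W_i=n^{3r_i},\qquad b_i=\lceil2^{v_i/2}\rceil,\qquad a_i=\delta r_{i+1}/2.$$

*Step (i): the registers.* For register $i$, divide the stages into at most $b_i$ *epochs*, each of at most $\lceil G/b_i\rceil$ consecutive stages. In base $b_i$, a record has
$$\Big\lceil\frac{3r_i\log n}{\log b_i}\Big\rceil\le(6\eta+o(1))\sqrt n$$
digits. The register has one cell of base $b_i$ for each digit and each position of a stage within an epoch. Each cell is thus written at most once per epoch.

Since $b_i=o(G)$, the register has at most $(12\eta+o(1))n$ actions. Also, $RG=(\eta+o(1))n$. The total number of actions needed is at most
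$$D+5RG+2G+(s-1)(12\eta+o(1))n=(1-7\eta+o(1))n\le n.$$
We add the spare actions to the pool.

*Step (ii): the events $E_{k,i}$ are rare.* We have $r_s\le r_1\log n+1$, and hence $\log n\le a_i\le r_i\log n$. Lemma 3 therefore applies to $E_{k,i}:=E_{k,i}(a_i)$. Choose $\chi$ by Lemma 4 and fix $S\in\mathcal C$. We may assume that $J_S<nJ_{\min}$, so (7) holds.

Let $\{k_0,\dots,k_1\}$ be an epoch of register $i$. Given $F_{k_0}$, the marking $T_{k_1}$ determines all records $Y_{k,i}$ of the epoch. Moreover, $F_k$ determines all choices and records before stage $k$. By the chain rule and (6),
$$\log(64nB)\ge H(T_{k_1}\mid F_{k_0})\ge\sum_{k=k_0}^{k_1}H(Y_{k,i}\mid F_k)\ge a_i\sum_{k=k_0}^{k_1}\Big(\Pr[E_{k,i}]-\frac2n\Big).\tag{8}$$

Next, $v_{i+1}/b_i\ge v_2/2$ for every $i<s$. For $i=1$, this holds because $b_1=2$. For $i\ge2$, we have $v_{i+1}=2^{v_i}$, so $v_{i+1}/b_i\ge2^{v_i/2}/2\ge v_2/2$. It follows that $a_iG/b_i\ge\delta\eta\lambda_{s-1}/4$. Summing (8) over the epochs gives
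$$\frac1G\sum_{k=1}^G\Pr[E_{k,i}]\le\frac{4\log(64nB)}{\delta\eta\lambda_{s-1}}+\frac2n\le\frac\delta s.\tag{9}$$

*Step (iii): the cost.* Call a segment *open* if at least a fraction $\delta$ of its choices have width at least two. Suppose that segments $i<j$ of stage $k$ are both open. Segment $j$ precedes segment $i$, and its widths have product at least $2^{\delta r_j}\ge2^{2a_i}$. The widths in segment $i$ have product at least $2^{\delta r_i}\ge n^2$. Thus $E_{k,i}$ occurs.

By (9), the expected number of stages with at most one open segment is therefore at least $(1-\delta)G$. A segment that is not open contributes at least $(1-\delta)Dn$ to $\Gamma$. Hence $\mathbb E\Gamma\ge(s-1)(1-\delta)^2GDn$. With (4) and (7), we conclude that
$$\frac{J_S}{J_{\min}}\ge(1-o(1))(1-\delta)^3\,\frac{s-1}s\,n\ge\Big(1-\frac1s-\varepsilon\Big)n.\qquad∎$$

If we give up the leading constant, almost all actions can be used for records. The bound then extends to every exponent below one.

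**Theorem 2.** *For every $c\in(0,1)$, there is $\kappa>0$ such that the following holds for large $n$. Let $\mathcal C$ be a family of at most $2^B$ supervisors of the $n$-fork, where $0\le\log B\le cn$. Then there is a proposer, with all $\pi_i(A)\ge n^{-5}$, for which every $S\in\mathcal C$ satisfies $J_S\ge\kappa nJ_{\min}$.*

*Proof.* Take $s=2$ and $\eta=(1-c)/20$, and set
$$D=\lceil\eta n\rceil,\qquad r_1=\lceil\eta\sqrt n/\log n\rceil,\qquad r_2=\lceil\eta\sqrt n\rceil.$$
The register consists of $G$ blocks of $\sigma=2\lfloor(1-7\eta)\sqrt n/2\rfloor$ actions. The record of stage $k$ specifies a subset of size $\sigma/2$ of the $k$th block, whose actions are designated in increasing order. Thus $W_1=\binom\sigma{\sigma/2}$ and $\log W_1=(1-7\eta-o(1))\sqrt n$. The construction needs $D+5RG+2G+G\sigma=(1-\eta+o(1))n$ actions, and the spare ones join the pool.

Lemma 3 applies with $a=(1-10\eta)\sqrt n=(1+c)\sqrt n/2$. Choose $\chi$ by Lemma 4, and again assume that $J_S<nJ_{\min}$. The marking $T_G$ determines all records, so (8) holds with a single epoch. This gives
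$$\frac1G\sum_k\Pr[E_{k,1}(a)]\le\frac{2c}{1+c}+o(1).$$

Let $d=2^{4/\eta}$. Suppose that, in each segment of stage $k$, at least half of the choices have width at least $d$. Then $E_{k,1}(a)$ occurs, since $d^{r_2/2}\ge2^{2a}$ and $d^{r_1/2}\ge n^2$. Otherwise, the stage contributes at least $Dn/(2d)$ to $\Gamma$. Therefore,
$$\mathbb E\Gamma\ge\Big(\frac{1-c}{1+c}-o(1)\Big)\frac{GDn}{2d}.$$
By (4) and (7), the claim holds with $\kappa=(1-c)\eta/(8d)$. ∎

**Remark 1.** Both theorems use only the cardinality of $\mathcal C$. They apply equally to circuits, decision diagrams or programs that compute a pattern from the marking and are described by $B$ bits in a fixed encoding.

## VI. Matching Upper Bounds

The proposer of Theorem 1 spreads its cost evenly over $s$ scales, and a small supervisor can save the cost of essentially one of them. This section shows that one scale out of $s$ can be saved for every proposer. We admit several actions at the most expensive scale, and merge the resulting runs at a few randomly chosen markings.

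**Theorem 3.** *For every integer $s\ge2$ and every $\varepsilon>0$, there is $C$ such that the following holds for large $n$. For every proposer on the $n$-fork, some supervisor $S$ reaches at most $2^{C\lambda_s}$ markings and satisfies*
$$J_S\le(1-1/s+\varepsilon)\,nJ_{\min}.$$

*Proof.* Fix an integer $d\ge2$, to be chosen from $\varepsilon$. Put $N=n/\log n$ and $K_0=1$. For $1\le j\le s$, put $u_j=\log^{(s+1-j)}n$ and $K_j=dNu_j$. Thus $K_1=d\lambda_s$ and $K_s=dn$. We will admit only actions of positive length, so only markings with $J(A)\le J_{\min}$ matter.

*Step (i): a reference chain.* Call an action *good* at $A$ if its weight is at least $(1-1/d)/n$. At each $A\ne[n]$, we keep a set $O(A)$ of good actions, using the first of the following cases that applies.

(a) Some action has weight at least $d/n$. Keep one such action.

(b) Some good action has length below $J_{\min}/K_s$. Keep one such action.

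(c) Otherwise, the good actions have total weight at least $1/d$ by (1), so there are at least $n/d^2$ of them. Their lengths lie in $[J_{\min}/K_s,J_{\min}]$. Cut this interval at the points $J_{\min}/K_j$ and $2^{-k}J_{\min}$, $k\in\mathbb N$, into at most $2\log n$ pieces. Keep the good actions of a piece that contains the most. We say that $A$ has *class $j$* if this piece lies in $[J_{\min}/K_j,J_{\min}/K_{j-1}]$.

Let $Q$ be the Markov chain of firings under the patterns $O(A)$. In case (c), we have $|O(A)|\ge n/(2d^2\log n)$. Moreover, the probabilities $\pi_i=w_i/\ell_i$ of the kept actions differ by a factor of at most $4d$. Hence, in case (c),
$$Q(\text{the next action lies in }L\mid A)\le\frac{8d^4\log n}n\le n^{-1/2}\qquad\text{if }|L|\le d.\tag{10}$$

Fix a class $j$ whose outgoing steps have the largest expected total length under $Q$. The steps leaving markings of the other classes then have expected total length at most $(1-1/s)J_{\min}$.

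*Step (ii): checkpoints.* Let $b=1$ if $j=1$, and $b=\lceil u_j\rceil$ otherwise. For $0\le l\le b$, let $Z_l$ be the first marking of a run with $J(Z_l)\le(1-l/b)J_{\min}$. Then $\emptyset=Z_0\subseteq\dots\subseteq Z_b=[n]$, so $Z=(Z_0,\dots,Z_b)$ takes at most $b^n$ values.

Since $J$ decreases along a run, $Z=z$ holds exactly when, for each $l\ge1$, the step that crosses the $l$th threshold ends at $z_l$. This condition only restricts which individual steps may be used. Thus $Q$ conditioned on $Z=z$ is again a Markov chain. Denote its transition probabilities by $q^z_i(A)$.

*Step (iii): a random supervisor.* Draw $z$ from the law of $Z$. At each $A\neq[n]$ that the conditioned chain can visit, draw a pattern independently, as follows. For $\theta>0$, let
$$U_\theta=\{i\notin A:q^z_i(A)>\theta\,\pi_i(A)\}\subseteq O(A).$$
Draw $\theta$ with density $\pi(U_\theta\mid A)$, which integrates to $\sum_iq^z_i(A)=1$. If $|U_\theta|<d$, select all of $U_\theta$. Otherwise, split $U_\theta$ into groups of between $d$ and $2d-1$ actions, and select one group with probability proportional to its mass under $\pi$.

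If $A$ has class $j$, the pattern is the selected set. If not, the pattern is a single action of the selected set, drawn with probability proportional to $\pi_i(A)$.

Given $\theta$, the next action is $i\in U_\theta$ with probability $\pi_i(A)/\pi(U_\theta\mid A)$ in every case. Integrating over $\theta$ gives $q^z_i(A)$. A run never returns to a marking that it has left. Consequently, averaged over the supervisor, the pair consisting of $z$ and the run has the same law as the pair consisting of $Z$ and the run under $Q$.

*Step (iv): the number of markings.* Every run of the drawn supervisor is a possible run of the conditioned chain, and so passes through $z_0,\dots,z_b$. Between consecutive checkpoints, all steps but the last have total length at most $J_{\min}/b$. A step leaving class $j$ has length at least $J_{\min}/K_j$. Hence at most $K_j/b+1\le K_1+1$ such steps lie between consecutive checkpoints.

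Only at these steps can the run branch, and then into at most $2d$ successors. The supervisor therefore reaches at most
$$b\,(n+1)\,(2d)^{K_1+1}\le2^{C\lambda_s}$$
markings, where $C$ depends only on $d$.

*Step (v): the cost.* Call a step *narrow* if it leaves a marking of class $j$ whose pattern has fewer than $d$ actions. If $j=1$, the conditioning is trivial, so every nonempty $U_\theta$ equals $O(A)$ and no step is narrow.

Let $j\ge2$. At a marking $A$ of class $j$, let $L_z(A)$ be the largest of the nested sets $U_\theta$ that has fewer than $d$ elements. Put $L_z(A)=\emptyset$ at all other markings and wherever $q^z$ is undefined. A narrow step from $A$ fires an action of $L_z(A)$.

Fix $z$ and consider the unconditioned chain $Q$. By (10), the probability that at least $\nu$ steps fire an action of $L_z$ is at most $2^nn^{-\nu/2}$. Take
$$\nu=\lceil2N\log(4b)\rceil\le3Nu_{j-1}.$$
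By a union bound over $z$ and Step (iii), the probability of at least $\nu$ narrow steps is at most $(2b)^nn^{-\nu/2}\le2^{-n}$. Each narrow step has length at most $J_{\min}/K_{j-1}$. Their expected total length is thus at most $(3/d+2^{-n})J_{\min}\le4J_{\min}/d$.

We now apply (3). The pattern has total weight at least $(d-1)/n$ in case (a) and at the steps of class $j$ that are not narrow. At all remaining steps, it has weight at least $(1-1/d)/n$. These remaining steps are the narrow ones, those of the other classes, and those of case (b). The steps of case (b) have total length at most $nJ_{\min}/K_s=J_{\min}/d$. Therefore,
$$\mathbb E J_S\le\Big(\frac1{d-1}+\frac{1-1/s+5/d}{1-1/d}\Big)\,nJ_{\min}.$$
For $d$ large enough, the factor in parentheses is at most $1-1/s+\varepsilon$. Some drawn supervisor does at least as well as the average. ∎

We can now collect the bounds announced in the Introduction.

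**Corollary 1.** *Let $m=m(n)\ge1$ and $n\to\infty$.*

1. *If $\log m=O(n/\log n)$, then $\rho(n,m)=(1-o(1))n$.*
2. *If $s\ge2$ is fixed and $\lambda_s\ll\log m\ll\lambda_{s-1}$, then $\rho(n,m)=(1-1/s+o(1))n$.*
3. *If $m\le2^{cn}$ for a fixed $c<1$, then $\rho(n,m)=\Theta(n)$.*
4. *If $m\ge2^n$, then $\rho(n,m)=1$.*

*Proof.* By Lemma 1(ii), we may take $B=4n^2m$ for the family $\mathcal C_m$. Part 1 follows from Proposition 1 and Theorem 1, which applies for every fixed $s$. Part 2 follows from Theorems 1 and 3 and Lemma 1(i). Part 3 follows from Proposition 1 and Theorem 2, applied with a constant between $c$ and 1. Part 4 is Lemma 1(i). ∎

**Remark 2.** For $m\ge n-1$, parts 1 and 3 also hold if only monitor places are allowed, because Proposition 1 supplies the upper bound. Our upper bounds in parts 2 and 4 use self-loops.

## VII. Example: Three Release Checks

This section shows that monitor places already cease to be sufficient at $n=3$. Let actions 1, 2 and 3 be the tests, a security scan and a license check. At $\emptyset$, each action has probability $1/30$. After one check, each pending action has probability $1/2$. The last pending action has probability $1$ at $\{1,3\}$, and probability $1/10$ at $\{1,2\}$ and $\{2,3\}$.

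From (1), we obtain
$$J(\{1,3\})=1,\qquad J(\{1,2\})=J(\{2,3\})=10,$$
$$J(\{1\})=J(\{3\})=3,\qquad J(\{2\})=11,\qquad J_{\min}=47/3.$$
Every optimal supervisor therefore reaches $\{1\}$ and refuses the scan there. Yet it also reaches $\{1,2\}$ through $\{2\}$.

A place without self-loops disables a step only if it would hold a negative number of marks at the target. It cannot disable a step between two reachable markings. Hence no number of monitor places is optimal for this proposer, and part 4 of Corollary 1 requires self-loops. Two control places suffice, namely those of Lemma 1(i) for $\{1\}$ and $\{3\}$. For comparison, admitting every action costs 18 calls, and the best total order costs 33.

## VIII. Conclusion

We have determined how far the one-place result of [1] for two concurrent actions extends to $n$ actions in the worst case. A total order loses at most a factor $n$ in inference calls, and $2^{cn}$ control places, for any fixed $c<1$, improve this guarantee only by a constant factor. For subexponential sizes, the best guarantee passes through the asymptotic values $\dots,3n/4,2n/3,n/2$, at thresholds given by iterated logarithms.

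We have not determined the leading constant when $\log m=\Theta(\lambda_s)$, or whether monitor places alone attain the intermediate values. Our hard proposers are also specified by exponentially large tables. The lower bounds therefore leave room for small supervisors under structural assumptions on the proposer, and they show that some such assumption is necessary.
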